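# Supervised structural learning of latent factor regression below the spectral threshold: tree moments and sharp information limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Expression quantitative trait loci (eQTL) studies relate gene expression to many correlated variants, often through latent factors and an unknown link. The usual theory requires factors strong enough to be estimated. We determine what the response reveals when they are not. Consider $n$ subjects, $p\ge n$ covariates, a fixed number of bounded factors with dense loadings of strength $\lambda$, and conditionally independent errors. As $\theta=\lambda\sqrt{n/p}\to0$, the covariates alone can be indistinguishable from noise. For any two joint laws of response and factors, let $m\ge1$ be the number of edges of the smallest response-labelled tree on which their moments differ. A linear-time test separates the laws when $n\theta^{2m}\to\infty$, and no test beats guessing when $n\theta^{2m}\to0$. If there is no such tree, no test beats guessing as $\theta\to0$. For Lipschitz conditional laws, under separation and identifiability conditions, the central subspace is consistently estimable up to the signs of the factors if and only if $\theta\ge n^{-o(1)}$. Under the linearity condition and a rank condition of order $r$, its minimax rate is $\min\{1,n^{-1/2}\max(1,\theta^{-2r})\}$. The lower bounds apply to all procedures and rest on a Fisher information inequality for exchangeable observations.

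*Key words and phrases:* Latent variables; Weak factors; Sufficient dimension reduction; Minimax rate; Fisher information.

## 1 Introduction

An eQTL study asks how the expression of a gene depends on genetic variants. The variants are numerous and correlated, and their effects are small and not sparse. Fan et al. [1] and Jiang et al. [2] treat such covariates by extracting principal factors and then applying sufficient dimension reduction. The former use the linearity condition [3] on the factors, and the latter remove it. Liu et al. [4] argue that the response should take part in extracting the factors, and propose a joint likelihood. Their theory assumes pervasive factors, for which principal components are already consistent. It therefore leaves open what supervision makes possible that was impossible without it.

This question arises when the factors are weak. Principal components lose the factors below a spectral threshold [5], where even their presence cannot be consistently detected from the covariates [6]. Inference theory for weak factors works above the threshold [7], and supervised screening [8] relies on a subset of informative covariates. Closest to our work, Kong and Valiant [9] estimate the explained variance of a linear regression from too few observations to estimate its coefficients. They use statistics indexed by paths and prove lower bounds for Gaussian linear models. Acyclic subgraph counts play a similar role for networks [10].

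A general theory has to compare two models that both contain strong evidence of latent structure. A second moment calculation against pure noise is then uninformative. For related community models, such comparisons have been made for tests based on low-degree polynomials [11, 12].

We solve the comparison problem for arbitrary joint laws of a response and finitely many bounded factors, with dense loadings, conditionally independent errors and $p\ge n$. There are four contributions. First, every pair of laws has a threshold exponent, given by the smallest tree on which their moments differ. A linear-time statistic attains it, and no procedure improves it. Second, we identify the part of the factor model that the response exposes. Third, for an identifiable Lipschitz version of the model in [4], the central subspace is consistently estimable exactly when the signal falls short of the spectral threshold by at most a subpolynomial factor. Finally, under the linearity condition and a rank condition, we obtain the minimax rate at every signal strength. Linearity, which is dispensable for strong factors, lowers the required signal by a power of $n$.

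Section 2 introduces the model and estimators, and Section 3 explains their computation. Section 4 states the results, and Section 5 discusses their limits. All proofs are in the Supplementary Materials that follow the references.

## 2 Model and Estimation

We observe independent and identically distributed pairs $(y_i,\mathbf x_i)$, $i\le n$, with
$$\mathbf x_i=\mathbf B\mathbf h_i+\mathbf u_i,\qquad y_i=\psi(\boldsymbol\beta\mathbf h_i,\epsilon_i).\tag{1}$$
Here $\mathbf h_i\in\mathbb R^q$ has mean zero and identity covariance, $\boldsymbol\beta$ is $d\times q$ with $1\le d<q$, and $\epsilon_i$ is independent of $\mathbf h_i$. Both $\psi$ and the law of $\mathbf h_i$ are unknown. After a monotone transformation, $y_i\in[0,1]$.

Write $\mathbf B^T\mathbf B=\lambda\mathbf D$, where $\lambda$ is a known scale and $\mathbf D$ is an unknown diagonal matrix with decreasing entries of order one. With $\mathbf z_i=\mathbf D^{1/2}\mathbf h_i$,
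$$\mathbf x_i=\sqrt\lambda\,\boldsymbol\Gamma\mathbf z_i+\mathbf u_i,\qquad \boldsymbol\Gamma^T\boldsymbol\Gamma=\mathbf I_q,\qquad \theta:=\lambda\sqrt{n/p}.\tag{2}$$
Pervasive factors have $\lambda\asymp p$, while the spectral threshold lies at $\theta\asymp1$.

Let $P$ be the law of $(y,\mathbf z)$, and let $\Pi$ project onto the row space of $\boldsymbol\beta$, the central subspace. The signs of the factors are arbitrary, so we use the loss
$$\delta(\Pi,\Pi')=\min_{\mathbf S}\|\mathbf S\Pi\mathbf S-\Pi'\|_F,$$
where $\mathbf S$ ranges over diagonal sign matrices.

A *labelled tree* $T$ is a finite tree with a measurable function $g_v:[0,1]\to[-1,1]$ at each vertex. Its moment is
$$\mu_P(T)=E\Big\{\prod_v g_v(y_v)\prod_{\{v,v'\}\text{ an edge}}\mathbf z_v^T\mathbf z_{v'}\Big\},\tag{3}$$
where the $(y_v,\mathbf z_v)$ are independent with law $P$. Let $m(P,Q)$ be the least number of edges of a tree with $\mu_P(T)\ne\mu_Q(T)$, or $\infty$ if there is none. It is zero exactly when the laws of $y$ differ.

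To estimate (3) for a tree with $m$ edges, give each vertex its own block $I_v$ of $N=\lfloor n/(m+1)\rfloor$ subjects. Assign the covariates independently and uniformly to the edges, and let $J_e$ be the set assigned to $e$. Define
$$k_e(i,i')=\frac m\lambda\sum_{j\in J_e}x_{ij}x_{i'j},\qquad
\widehat\mu(T)=\frac1{N^{m+1}}\sum_{(i_v)\in\prod_v I_v}\ \prod_vg_v(y_{i_v})\prod_{e=\{v,v'\}}k_e(i_v,i_{v'}).\tag{4}$$
Set $\widehat\mu(T)=0$ if $N=0$.

To estimate the whole model, list the trees with monomial labels as $T_1,T_2,\dots$. Let $(\widehat P,\widehat\Pi)$ minimize
$$\widehat\Delta(Q)=\sum_k2^{-k}\min\{1,|\widehat\mu(T_k)-\mu_Q(T_k)|\}\tag{5}$$
over the compact class $\mathcal C$ of pairs $(Q,\Pi')$ defined in Section 4.

## 3 Implementation

### 3.1 Computing a Tree Moment

Root the tree and sum out the indices in (4) from the leaves upward. Each edge requires two products of a vector with a submatrix of the data. For a fixed tree the cost is $O(np)$.

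### 3.2 An Algorithm under the Linearity Condition

Fix a partition of $[0,1]$ into $H\ge d+1$ intervals $S_1,\dots,S_H$. Let $\mathbf M$ have columns $E\{\mathbf z1(y\in S_l)\}$, and put
$$\mathbf K=(\mathbf M,\mathbf D\mathbf M,\dots,\mathbf D^{r-1}\mathbf M).$$
The entries of $\mathbf M^T\mathbf D^{k-1}\mathbf M$ are moments of paths with $k$ edges, slice indicators at the ends, and label one elsewhere. Paths with at most $2r$ edges thus give symmetrized estimates $\widehat{\mathbf A}_0,\widehat{\mathbf A}_1$ of $\mathbf K^T\mathbf K$ and $\mathbf K^T\mathbf D\mathbf K$. We apply the realization method of Ho and Kalman [13], writing $+$ for the pseudoinverse.

- Retain the $q$ leading eigenvalues of $\widehat{\mathbf A}_0$, and write the result as $\widehat{\mathbf K}^T\widehat{\mathbf K}$, where $\widehat{\mathbf K}$ has $q$ rows.
- Diagonalize $(\widehat{\mathbf K}^+)^T\widehat{\mathbf A}_1\widehat{\mathbf K}^+=\widehat{\mathbf O}\widehat{\mathbf D}\widehat{\mathbf O}^T$ with decreasing eigenvalues.
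- Let $\widehat{\mathbf M}$ be the first $H$ columns of $\widehat{\mathbf O}^T\widehat{\mathbf K}$. Let $\widetilde\Pi$ project onto the $d$ leading left singular vectors of $\widehat{\mathbf D}^{-1/2}\widehat{\mathbf M}$.

If a step is undefined, return any projection of rank $d$.

## 4 Theoretical Properties

Write $\mathbf z^V$ for the orthogonal projection of $\mathbf z$ onto a subspace $V$. We begin with identifiability. Propositions 1 and 2 and Theorem 1 concern model (2) with any law $P$ for which $\mathbf z$ is bounded.

**Proposition 1.** *There is a smallest subspace $V$ such that $E(\mathbf z\mid y,\mathbf z^V)\in V$ almost surely. Denote it by $\mathcal E(P)$. Then $m(P,Q)=\infty$ if and only if $(y,\mathbf z^{\mathcal E(P)})$ under $P$ and $(y,\mathbf z^{\mathcal E(Q)})$ under $Q$ have the same law, up to an orthogonal map of $\mathbb R^q$. If $E\mathbf z\mathbf z^T$ is diagonal with distinct entries, then $\mathcal E(P)$ is spanned by coordinate vectors, and it contains $\mathbf e_a$ whenever $E(z_a\mid y)\not\equiv0$.*

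The space $\mathcal E(P)$ is a nonlinear analogue of the envelope of partial least squares [14]. Its description by trees parallels fractional isomorphism of graphons [15]. Nonlinear dependence between factors can enlarge it, an effect also seen in the unsupervised model of [16].

The dimensions $q,d$ and constants $K\ge2q$, $\kappa>0$ are fixed. We use the following conditions.

- **(C1)** $p\ge n$, $|\mathbf z|\le K$, and the rows of $\boldsymbol\Gamma$ satisfy $|\boldsymbol\gamma_j|^2\le K/p$.
- **(C2)** Given $(y_i,\mathbf z_i)$, the errors $u_{i1},\dots,u_{ip}$ are independent, with mean zero and variance at most $K$.
- **(C3)** $E\mathbf z=0$ and $\operatorname{cov}(\mathbf z)=\mathbf D=\operatorname{diag}(D_1,\dots,D_q)$, with $D_a-D_{a+1}\ge\kappa$ and $D_{q+1}=0$. The projection $\Pi$ has rank $d$. For every 1-Lipschitz $g:[0,1]\to[-1,1]$, $E\{g(y)\mid\mathbf h\}$ is a $K$-Lipschitz function of $\Pi\mathbf h$.
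- **(C4)** $\mathcal E(P)=\mathbb R^q$, and $\Pi$ is the only projection of rank $d$ for which $y$ is independent of $\mathbf h$ given $\Pi\mathbf h$.
- **(C5)** $E(\mathbf h\mid\Pi\mathbf h)=\Pi\mathbf h$. The $d$th singular value of $\mathbf M$ and the $q$th singular value of $\mathbf K$ are at least $\kappa$.

Condition (C1) describes dense loadings. Condition (C2) allows the error law to depend on the factors, as it does for centered, conditionally binomial genotypes. Condition (C3) separates the factors and makes the link continuous, and (C4) is an identifiability condition. Condition (C5) combines linearity with a rank condition of order $r$.

Let $\mathcal C$ consist of the pairs $(P,\Pi)$ satisfying $|\mathbf z|\le K$ and (C3). Let $\mathcal N$ and $\mathcal L_r$ be the subclasses satisfying (C4) and (C5), respectively. Below, $\sup^*$ is taken over all loadings and error laws allowed by (C1)–(C2), and $n$ is sufficiently large.

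**Proposition 2.** *Under (C1)–(C2), a labelled tree with $m$ edges satisfies*
$$E\{\widehat\mu(T)-\mu_P(T)\}^2\le Cn^{-1}\max(1,\theta^{-2m}),$$
*where $C$ depends only on $K$ and $m$.*

Define the minimax testing error, over tests $\phi$, by
$$R_n(P,Q)=\inf_\phi\{\sup{}^*E_P\phi+\sup{}^*E_Q(1-\phi)\}.$$

**Theorem 1.** *Assume (C1)–(C2), and let $m=m(P,Q)\ge1$.*

*(a) If $m<\infty$, then*
$$1-C\big(\sqrt n\,\theta^m+\sqrt\theta+p^{-1}\big)\le R_n(P,Q)\le C'n^{-1}\max(1,\theta^{-2m}).$$
*The upper bound is attained in $O(np)$ operations. Thus $R_n\to0$ if $n\theta^{2m}\to\infty$, and $R_n\to1$ if $n\theta^{2m}\to0$.*

*(b) If $m=\infty$, then $R_n(P,Q)\ge1-C(\sqrt\theta+p^{-1})$.*

*The constant $C$ depends only on $q,K$ and, in (a), on $m$. The constant $C'$ also depends on $P,Q$. The lower bounds hold even when the errors are known to be standard normal.*

**Remark 1.** The critical strengths are $\lambda\asymp p^{1/2}n^{-1/2-1/(2m)}$, $m=1,2,\dots$, and all of them occur. For $q=1$, the tree moment is $\prod_vE\{g_v(y)z^{\deg v}\}$. If two laws share the law of $y$ and a nonzero $E(z\mid y)$, then $m$ is the first $k$ for which $E(z^k\mid y)$ differs. A star detects this difference, and for $k\ge3$ no path does. The hierarchy resembles that of multi-reference alignment [17], but here all subjects share a high-dimensional unknown matrix.

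**Remark 2.** If the response is discarded and $E\mathbf z=0$, then $\mathcal E(P)=\{0\}$. Part (b) recovers the fact that the covariates can look like pure noise as $\theta\to0$. The response does not rescue the loadings. Under the prior used in the proof, $E|\boldsymbol\Gamma^T\widehat{\mathbf v}|\to0$ for every estimated unit vector $\widehat{\mathbf v}$, even if the factors are observed. The next two theorems therefore recover the regression structure in regimes where the loadings cannot be located.

**Theorem 2.** *Assume (C1)–(C2), with $K$ sufficiently large and $\kappa$ sufficiently small in terms of $q,d$. An estimator satisfying $\sup^*E\delta(\widehat\Pi,\Pi)\to0$ for every $(P,\Pi)\in\mathcal N$ exists if and only if*
$$n\theta^{2m}\to\infty\quad\text{for every }m,\qquad\text{that is,}\quad\theta\ge n^{-o(1)}.\tag{6}$$
*Under (6), the minimizer of (5) is such an estimator. Moreover, $\widehat P$ converges weakly to $P$ in probability, up to the signs of the factors.*

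**Theorem 3.** *Assume (C1)–(C2) and $\lceil q/d\rceil\le r\le q-d+1$, with $K$ sufficiently large and $\kappa$ sufficiently small in terms of $q,d,r$. Uniformly in $p\ge n$ and $\lambda>0$,*
$$\inf_{\widehat\Pi}\ \sup_{(P,\Pi)\in\mathcal L_r}\sup{}^*E\delta(\widehat\Pi,\Pi)\asymp\min\{1,\ n^{-1/2}\max(1,\theta^{-2r})\}.$$
*The estimator $\widetilde\Pi$ attains this rate in $O(np)$ operations.*

**Remark 3.** On $\mathcal L_r$, the rate is $n^{-1/2}$ at every fixed $\theta>0$, however far below the spectral threshold. Consistency requires exactly $\theta\gg n^{-1/(4r)}$. On $\mathcal N$, consistency is impossible at $\theta=n^{-a}$ for every $a>0$.

## 5 Discussion

When $\theta\to0$, the covariates alone may carry no detectable signal. With a response, they reveal the law of $(y,\mathbf z^{\mathcal E(P)})$ in an order set by tree size, and no other feature of $P$. This describes the value of supervision for weak, dense factors. For eQTL studies, it separates learning the form of a genetic association from locating the variants behind it.

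The results have several limits. We do not determine the limiting power when $n\theta^{2m}$ tends to a positive constant. The general estimator (5) comes with neither a rate nor an efficient algorithm. Correlated errors, growing $q$ and $p<n$ are not covered, and we report no numerical study.

## Supplementary Materials

### S1 Proof of Proposition 2

For $m=0$ the estimator is a sample mean. Let $m\ge1$ and $\omega=\max(1,\theta^{-2})$. Since $p\ge n$, we have $\lambda^{-1}\le\omega$ and $p/\lambda^2\le n\omega$.

Condition on the sets $J_e$ and all $(y_i,\mathbf z_i)$. The kernels of different edges are then independent. Their means are $\mathbf z_i^T\mathbf C_e\mathbf z_{i'}$, where $\mathbf C_e=m\sum_{j\in J_e}\boldsymbol\gamma_j\boldsymbol\gamma_j^T$ has norm at most $m$. Two values of the same kernel have covariance

- zero if they share no subject;
- at most $C/\lambda\le C\omega$ in absolute value if they share one;
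- at most $C(\lambda^{-1}+p\lambda^{-2})\le Cn\omega$ if they share both.

Consider two summands of (4) whose indices agree exactly on a vertex set $A$. They are independent if $A$ is empty. Otherwise $A$ spans at most $|A|-1$ edges, so their covariance is at most $C\omega^mn^{|A|-1}$. Such pairs form a fraction at most $N^{-|A|}$ of all pairs. The conditional variance is therefore at most $C\omega^m/n$.

Next, $E\mathbf C_e=\mathbf I$ and $E\|\mathbf C_e-\mathbf I\|_F^2\le m\sum_j|\boldsymbol\gamma_j|^4\le C/p$. Replacing each $\mathbf C_e$ by $\mathbf I$ changes the conditional mean by $O(p^{-1/2})$ in $L^2$. The result is a multisample U-statistic with bounded kernel, mean $\mu_P(T)$ and variance $O(1/n)$. ∎

### S2 Rooted trees and the proof of Proposition 1

Let $T$ be rooted, with $|T|$ vertices, root label $g$ and branches $T_1,\dots,T_k$. Define recursively
$$\varphi_{T,P}(y,\mathbf z)=g(y)\prod_{l=1}^k\mathbf z^T\boldsymbol\nu_P(T_l),\qquad\boldsymbol\nu_P(T)=E_P(\mathbf z\,\varphi_{T,P}).$$
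Then $\mu_P(T)=E_P\varphi_{T,P}$. Also, $\boldsymbol\nu_P(T)^T\boldsymbol\nu_P(T')$ is the moment of the tree obtained by joining the two roots.

**Lemma 1.** *Suppose $m(P,Q)\ge m$, where $1\le m\le\infty$. After an orthogonal map of $\mathbf z$ under $Q$, we have $\boldsymbol\nu_P(T)=\boldsymbol\nu_Q(T)$ for $|T|\le m/2$. Moreover, with $P_t=(1-t)P+tQ$,*
$$\int\varphi_{T,P_t}\,d(Q-P)=0\qquad(|T|\le m,\ 0\le t\le1).\tag{7}$$

*Proof.* All trees with at most $m$ vertices have equal moments. The two families of vectors indexed by $|T|\le m/2$ thus have the same Gram matrix, and an orthogonal map identifies them.

Now allow each vertex to draw from either $P$ or $Q$. By induction, the vector of a rooted tree with at most $m/2$ vertices does not depend on this assignment. Every tree with at most $m$ vertices has a centroid, whose branches have at most $m/2$ vertices each. Rooting there shows that its moment under any assignment is $\mu_P(T)$ or $\mu_Q(T)$, and these are equal. Both integrals in (7) are averages of such moments. ∎

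*Proof of Proposition 1.* Let $\mathcal E$ be the span of all $\boldsymbol\nu_P(T)$. If $V$ has the stated property, induction shows that each $\varphi_{T,P}$ is a function of $(y,\mathbf z^V)$ and that $\boldsymbol\nu_P(T)\in V$. Hence $\mathcal E\subseteq V$.

The functions $\varphi_{T,P}$ span all products of a bounded function of $y$ and a polynomial in $\mathbf z^{\mathcal E}$. These span a dense subspace of the square-integrable functions of $(y,\mathbf z^{\mathcal E})$. They are orthogonal to $\mathbf z-\mathbf z^{\mathcal E}$, so $\mathcal E$ has the stated property.

Replacing $\mathbf z$ by $\mathbf z^{\mathcal E}$ changes no tree moment, which proves sufficiency in the equivalence. If $m(P,Q)=\infty$, Lemma 1 makes the spaces $\mathcal E$ and the functions $\varphi_T$ the same under both laws. Equality of all $E\varphi_T$ then proves necessity.

Finally, attaching a new root with label one multiplies $\boldsymbol\nu_P(T)$ by $E\mathbf z\mathbf z^T$. So $\mathcal E$ is invariant under this matrix and contains every $E\{\mathbf zg(y)\}$. The last assertion follows. ∎

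### S3 The information bound

Throughout this section, $\theta\le1$ and $\tau=\lambda/p$. Thus
$$\tau n\le\theta,\qquad\tau^2np=\theta^2,\qquad\tau^2p=\theta^2/n.$$
We use the auxiliary model
$$x_{ij}=\sqrt\tau\,\mathbf z_i^T\boldsymbol\xi_j+u_{ij}.\tag{8}$$
The errors are standard normal, and the rows $\boldsymbol\xi_j$ of $\boldsymbol\Xi$ are uniform on the sphere of radius $\sqrt q$. The subjects $(y_i,\mathbf z_i)$, the rows $\boldsymbol\xi_j$ and the errors are all independent. The law of the data is unchanged by an orthogonal map of $\mathbf z$.

Fix positive integer weights $w_1,\dots,w_q$. For a list $\mathbf a=(a_1,\dots,a_k)$, possibly empty, put $|\mathbf a|=k$ and $w(\mathbf a)=\sum_lw_{a_l}$. A function $f(y,\mathbf z)$ has *order* $o$ if
$$E(fz_{a_1}\cdots z_{a_k}\mid y)=0\quad\text{whenever }w(\mathbf a)<o.$$
The weights are *admissible* if each $z_a$ has order $w_a-1$.

**Proposition S.** *In model (8), suppose the weights are admissible and $s$ has order $m\ge1$. Then*
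$$E\Big[E\Big\{\sum_{i\le n}s(y_i,\mathbf z_i)\ \Big|\ (y_i,\mathbf x_i)_{i\le n}\Big\}\Big]^2\le C\|s\|_4^2\,(n\theta^{2m}+\theta^2),$$
*where $C$ depends only on $q,K,m$.*

The first lemma reduces this Fisher information to the information about one subject. The next two bound that quantity by removing rows and columns, in the manner of the cavity method [18].

**Lemma 2.** *Let $(W_i,s_i)_{i\le2n}$ be exchangeable, with $Es_i^2<\infty$ and $E(s_i\mid W_j,\ j\ne i)=0$. Then*
$$E\Big\{E\Big(\sum_{i\le n}s_i\ \Big|\ W_1,\dots,W_n\Big)\Big\}^2\le4nA,\qquad A=E\{E(s_1\mid W_1,\dots,W_{2n})\}^2.$$

*Proof.* Put $F_k=E(\sum_{i\le k}s_i\mid W_1,\dots,W_k)$ and $I_k=EF_k^2$. The $F_k$ form a martingale. Exchangeability and the Cauchy–Schwarz inequality give
$$I_k=kE(s_kF_k)=kE\{s_k(F_k-F_{k-1})\}\le k\sqrt{A(I_k-I_{k-1})}.$$
If $I_n>0$, then for $n<k\le2n$,
$$\frac1{I_{k-1}}-\frac1{I_k}\ge\frac{I_k-I_{k-1}}{I_k^2}\ge\frac1{4n^2A}.$$
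Summing over these $n$ values gives $1/I_n\ge1/(4nA)$. ∎

**Lemma 3.** *Let $\Theta$ be a bounded random vector, $f\in L^4$, and $\mathcal G$ a σ-field. Let $X=\Theta+U$, with $U$ standard normal and independent of $(\Theta,f,\mathcal G)$. Put $b_k(f)=E|E(f\Theta^{\otimes k}\mid\mathcal G)|^2$. Suppose $b_k(1)\le(C_0\eta\sqrt k)^k$ for all $k\ge1$, where $\eta\le1$. Then, for every integer $L\ge1$,*
$$E\{E(f\mid\mathcal G,X)\}^2\le2\sum_{k<L}\frac{b_k(f)}{k!}+C\|f\|_4^2\eta^L,$$
*where $C$ depends only on $C_0,L$.*

*Proof.* Let $N_f(x)=E\{f\exp(x^T\Theta-|\Theta|^2/2)\mid\mathcal G\}$. Write $E_0,P_0$ for the law in which $x$ is standard normal and independent of $\mathcal G$. Then $N_1$ is the likelihood ratio of $(\mathcal G,X)$ relative to $P_0$, and $E(f\mid\mathcal G,X)=N_f/N_1$. Given $\mathcal G$, the degree-$k$ Hermite component of $N_f$ has squared norm $|E(f\Theta^{\otimes k}\mid\mathcal G)|^2/k!$.

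Let tildes denote a conditionally independent copy given $\mathcal G$. Then
$$b_k(f)=E\{f\tilde f(\Theta^T\tilde\Theta)^k\}\le\|f\|_4^2\,b_{2k}(1)^{1/2}.$$
The event $N_1\ge1/2$ thus contributes at most $2E_0N_f^2=2\sum_kb_k(f)/k!$, which has the required form.

For the other event, Jensen's inequality gives $E|E(\Theta^{\otimes k}\mid\mathcal G)|^{4L}\le b_{2Lk}(1)$. Gaussian hypercontractivity [19] states that, for $r\ge2$, a degree-$k$ Hermite component has $L^r$ norm at most $(r-1)^{k/2}$ times its $L^2$ norm. Hence, under $P_0$,
$$\|N_1-1\|_{4L}\le\sum_{k\ge1}\frac{(C\eta\sqrt k)^{k/2}}{\sqrt{k!}}\le C\sqrt\eta.$$
Therefore $\Pr(N_1<1/2)\le P_0(N_1<1/2)\le C\eta^{2L}$. By Cauchy–Schwarz, this event contributes at most $C\|f\|_4^2\eta^L$. ∎

Now take (8) with $2n$ subjects, and put $\mathcal I(f)=E\{E(f\mid\text{data})\}^2$. This quantity increases when more is observed. For lists of length $k$, define
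$$\rho(\mathbf a)=\tau^k\sum_{j_1,\dots,j_k}\mathcal I\Big(\prod_l\xi_{j_la_l}\Big),\qquad
\sigma(\mathbf a)=n^{-k}\sum_{i_1,\dots,i_k}\mathcal I\Big(\prod_lz_{i_la_l}\Big).$$
Both equal one for the empty list. An empty maximum is zero.

**Lemma 4.** *(i) For $|\mathbf a|=k\ge1$, $\rho(\mathbf a)\le(C\theta\sqrt k)^k$, with $C$ independent of $k$.*

*(ii) Let $f=\prod_{i\le\ell}f_i(y_i,\mathbf z_i)$, where $f_i$ has order $o_i$. For every $L\ge1$,*
$$\mathcal I(f)\le C\|f\|_4^2\Big[\theta^L+\max\Big\{\rho(\mathbf a):|\mathbf a|<L,\ w(\mathbf a)\ge\sum_io_i\Big\}\Big].$$

*(iii) If the weights are admissible and $w(\mathbf a)\ge W$ for an integer $W\ge0$, then $\rho(\mathbf a)\le C(\theta^{2W}+\theta^2/n)$.*

*The constants depend only on $q,K$, and also on $\ell,L$ in (ii) and on $|\mathbf a|,W$ in (iii).*

*Proof.* (i) Reveal the matrix $\mathbf Z$ of all factors. The pairs $(\boldsymbol\xi_j,\mathbf x_{\cdot j})$ are then independent. The mutual information within each pair is at most $\tau\|\mathbf Z\|_F^2/2\le K^2\tau n$. Pinsker's inequality gives
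$$E[\{E(\xi_{ja}\mid\mathbf Z,\mathbf x_{\cdot j})\}^2\mid\mathbf Z]\le C\tau n.\tag{9}$$
Let $\tilde{\boldsymbol\Xi}$ be a posterior copy given $\mathbf Z$ and the data, and put $R_a=\tau\sum_j\xi_{ja}\tilde\xi_{ja}$. Then $\rho(\mathbf a)\le E\prod_lR_{a_l}$. Given $\mathbf Z$, the products $\xi_{ja}\tilde\xi_{ja}$ are independent over $j$ and bounded, and (9) bounds their means. Hoeffding's inequality gives
$$\|R_a\|_k\le C(\tau^2np+\tau\sqrt{pk})\le C\theta\sqrt k.$$
Hölder's inequality proves (i).

(ii) Apply Lemma 3 to the signal $\Theta$ in the first $\ell$ rows. Let $\mathcal G$ contain all responses and the other rows. Given $\mathcal G$, the vectors $\mathbf z_1,\dots,\mathbf z_\ell$ and $\boldsymbol\Xi$ are independent. An entry of $E(f\Theta^{\otimes k}\mid\mathcal G)$ is
$$\tau^{k/2}\sum_{|\mathbf a|=k}E\Big(f\prod_lz_{i_la_l}\ \Big|\ y_1,\dots,y_\ell\Big)E\Big(\prod_l\xi_{j_la_l}\ \Big|\ \mathcal G\Big).$$
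The first factor vanishes unless $w(\mathbf a)\ge\sum_io_i$. The second depends only on the other rows, so it is independent of the first. Squaring and summing gives
$$b_k(f)\le C^k\|f\|_2^2\max\Big\{\rho(\mathbf a):|\mathbf a|=k,\ w(\mathbf a)\ge\sum_io_i\Big\}.$$
The same calculation for $f=1$, together with (i), permits $\eta=\theta$ in Lemma 3. This proves (ii).

(iii) We use induction on $W$. The case $W=0$ follows from (i). Let $W\ge1$, $\ell=|\mathbf a|\ge1$ and $L=2W$.

*Repeated columns.* Consider a term of $\rho(\mathbf a)$ in which $\ell_1$ columns occur once and $\ell_2\ge1$ columns occur more than once. Revealing $\mathbf Z$ and using (9) bounds its $\mathcal I$ by $C(\tau n)^{\ell_1}$. Since $\ell\ge\ell_1+2\ell_2$, all terms of this type contribute at most
$$C\tau^\ell p^{\ell_1+\ell_2}(\tau n)^{\ell_1}\le C\theta^{2\ell_1}(\theta^2/n)^{\ell_2}\le C\theta^2/n.$$

*Distinct columns.* By symmetry, take $f=\prod_{j\le\ell}\xi_{ja_j}$. Apply Lemma 3 to the signal in the first $\ell$ columns, with $\mathcal G$ containing the remaining data. Since $|\Theta|^2\le C\tau n$, we may take $\eta=\tau n$. An entry of $E(f\Theta^{\otimes k}\mid\mathcal G)$ is now
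$$\tau^{k/2}\sum_{|\mathbf c|=k}E\Big(f\prod_l\xi_{j_lc_l}\Big)E\Big(\prod_lz_{i_lc_l}\ \Big|\ \mathcal G\Big).$$
By sign symmetry, the first factor vanishes unless every pair $(j,a_j)$ occurs among the $(j_l,c_l)$. In particular, $\mathbf c$ must contain $\mathbf a$ as a multiset, written $\mathbf c\supseteq\mathbf a$. Thus $b_k(f)=0$ for $k<\ell$, and otherwise
$$b_k(f)\le C^k(\tau n)^k\max\{\sigma(\mathbf c):\mathbf c\supseteq\mathbf a,\ |\mathbf c|=k\}.$$
Use Lemma 3 with $\ell+L$ in place of $L$, multiply by $(\tau p)^\ell$, and add the repeated columns. This yields
$$\rho(\mathbf a)\le C\theta^{2\ell}\big[\theta^L+\max\{\sigma(\mathbf c):\mathbf c\supseteq\mathbf a,\ |\mathbf c|<\ell+L\}\big]+C\theta^2/n.\tag{10}$$

*Rows.* Terms of $\sigma(\mathbf c)$ with a repeated row contribute $O(1/n)$. For the others, use (ii) with $f_l=z_{c_l}$, which has order $w_{c_l}-1$. If $\mathbf c\supseteq\mathbf a$, these orders sum to at least $W'=\max(W-\ell,0)$. Since $W'<W$, the induction hypothesis gives $\sigma(\mathbf c)\le C(\theta^{2W'}+1/n)$. Substitution in (10) proves (iii). ∎

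*Proof of Proposition S.* Parts (ii) and (iii), with $\ell=1$ and $L=2m$, give
$$\mathcal I\{s(y_1,\mathbf z_1)\}\le C\|s\|_4^2(\theta^{2m}+\theta^2/n).$$
The variable $s(y_i,\mathbf z_i)$ is centered and independent of the other subjects' data. Apply Lemma 2 with $W_i=(y_i,\mathbf x_i)$. ∎

It remains to return from (8) to (2). We have $E\|\boldsymbol\Xi^T\boldsymbol\Xi-p\mathbf I\|_F^2\le q^2p$. So the event $\|\boldsymbol\Xi^T\boldsymbol\Xi-p\mathbf I\|\le p/2$ fails with probability $O(1/p)$. On this event, $\boldsymbol\Gamma=\boldsymbol\Xi(\boldsymbol\Xi^T\boldsymbol\Xi)^{-1/2}$ satisfies (C1), and
$$\|\sqrt p\,\boldsymbol\Gamma-\boldsymbol\Xi\|_F\le\|\boldsymbol\Xi^T\boldsymbol\Xi-p\mathbf I\|_F/\sqrt p.$$
Use the conditional law of $\boldsymbol\Gamma$ on this event as a prior. It is invariant under right multiplication by orthogonal matrices. Let $\mathbb M_P$ be the resulting law of the data in (2), with standard normal errors.

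Given $\mathbf Z$ and $\boldsymbol\Xi$, the mean matrices in (2) and (8) differ in Frobenius norm by at most $K\sqrt{\tau n}\,\|\sqrt p\,\boldsymbol\Gamma-\boldsymbol\Xi\|_F$. Therefore the total variation distance between the two models, even with the latent variables included, is at most
$$C(\sqrt\theta+p^{-1}).\tag{11}$$

**Lemma 5.** *Let $P_t$, $t_0\le t\le t_1$, satisfy $|\mathbf z|\le K$ and have densities that are continuously differentiable in $t$, with scores $s_t$. Suppose that, for almost every $t$, some orthonormal basis has admissible weights for which $s_t$ has order $m\ge1$. Then*
$$\mathrm{TV}(\mathbb M_{P_{t_0}},\mathbb M_{P_{t_1}})\le C\Big\{(\sqrt n\,\theta^m+\theta)\int_{t_0}^{t_1}\|s_t\|_{L^4(P_t)}\,dt+\sqrt\theta+p^{-1}\Big\}.$$

*Proof.* We may assume the integral is finite. In (8), the probability of a data event $\mathcal A$ changes by $\int E_t\{1_{\mathcal A}\sum_is_t(y_i,\mathbf z_i)\}\,dt$. Condition on the data, and apply Cauchy–Schwarz and Proposition S. The basis may depend on $t$ because (8) is orthogonally invariant. Then use (11) at both endpoints. ∎

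### S4 Proof of Theorem 1

*(a)* For the upper bound, choose a tree with $m$ edges whose moments differ. Decide according to which moment is closer to $\widehat\mu(T)$. Proposition 2 and Chebyshev's inequality give the bound.

For the lower bound, assume $\theta\le1$, since it is otherwise trivial. Align $Q$ as in Lemma 1 and take $P_t=(1-t)P+tQ$. The score $s_t=d(Q-P)/dP_t$ satisfies $|s_t|\le1/\min(t,1-t)$ and $E_t|s_t|\le2$. Hence $\|s_t\|_4\le2\min(t,1-t)^{-3/4}$, which is integrable.

Fix $t$ and put $V_k=\operatorname{span}\{\boldsymbol\nu_{P_t}(T):|T|\le k\}$, with $V_0=\{0\}$. Choose an orthonormal basis adapted to $V_1\subseteq\dots\subseteq V_{m-1}$. Give weight $k$ to the basis vectors in $V_k\cap V_{k-1}^\perp$, and weight $m$ to those in $V_{m-1}^\perp$.

If $w(\mathbf a)<m$ and $g$ is bounded, then $g(y)\prod_lz_{a_l}$ is a linear combination of functions $\varphi_{T,P_t}$ with $|T|\le w(\mathbf a)+1$. By (7), $s_t$ has order $m$. If $w(\mathbf a)<w_c-1$, each of these trees satisfies
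$$E_t(z_c\varphi_{T,P_t})=\mathbf e_c^T\boldsymbol\nu_{P_t}(T)=0,$$
because $\mathbf e_c\perp V_{w_c-1}$. The weights are therefore admissible. Lemma 5 and $R_n\ge1-\mathrm{TV}(\mathbb M_P,\mathbb M_Q)$ give the bound. This argument used only $m(P,Q)\ge m$.

*(b)* By Proposition 1, we may assume that $\mathcal E$ and the law of $(y,\mathbf z^{\mathcal E})$ are the same under $P$ and $Q$. In (8), reveal all $y_i,\mathbf z_i^{\mathcal E},\boldsymbol\xi_j^{\mathcal E}$ and subtract the known signal. The remaining signal is $\Theta_{ij}=\sqrt\tau(\mathbf z_i^\perp)^T\boldsymbol\xi_j^\perp$, where $\perp$ denotes projection onto $\mathcal E^\perp$.

Conditionally, these projected vectors are independent and bounded. They are centered, by the defining property of $\mathcal E$ and by symmetry. Let tildes denote an independent conditional copy, and put $\mathbf A=\sum_i\mathbf z_i^\perp(\tilde{\mathbf z}_i^\perp)^T$. The conditional chi-squared divergence from pure noise satisfies
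$$1+\chi^2=E\exp\langle\Theta,\tilde\Theta\rangle\le E\exp(C\theta^2\|\mathbf A\|_F^2/n)\le1+C\theta^2$$
for small $\theta$. The first inequality is Hoeffding's lemma over columns. The second holds because the entries of $\mathbf A/\sqrt n$ are uniformly sub-Gaussian.

Thus both models are within $C\theta$, in total variation, of the same law. Now apply (11). If $\theta$ is not small, the claim follows by increasing $C$. ∎

To verify the claim about loadings in Remark 2, note that the $\boldsymbol\xi_j$ are independent given $\mathbf Z$ and the data. By (9), $E|\boldsymbol\Xi^T\widehat{\mathbf v}|^2/p\le C(\theta+p^{-1})$. The coupling leading to (11) transfers convergence to $\boldsymbol\Gamma$.

### S5 Proof of Theorem 2

*Sufficiency.* The class $\mathcal C$ is compact under weak convergence of laws and convergence of projections. Only the Lipschitz condition needs checking. Suppose $(P_k,\Pi_k)\to(P,\Pi)$, and fix $g$. By the Arzelà–Ascoli theorem, the corresponding Lipschitz functions $F_k$ converge locally uniformly along a subsequence. The identities $E_{P_k}[\{g(y)-F_k(\Pi_k\mathbf h)\}\phi(\mathbf h)]=0$, for continuous $\phi$, then pass to the limit.

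The criterion (5) is continuous, so it has a measurable minimizer. Let $\Delta$ be (5) with $\mu_P$ in place of $\widehat\mu$. Then $\Delta(\widehat P)\le2\widehat\Delta(P)$. Under (6), Proposition 2 and dominated convergence give $\sup^*E\widehat\Delta(P)\to0$.

Suppose $(Q,\Pi')\in\mathcal C$ and $\Delta(Q)=0$. Polynomials in $y$ are dense in $L^1$ of the sum of the two response laws, so all tree moments agree. By Proposition 1 and (C4), $Q$ is an orthogonal image of $P$. Both covariance matrices are diagonal with distinct decreasing entries, so the orthogonal map is a sign matrix $\mathbf S$. Uniqueness in (C4) gives $\Pi'=\mathbf S\Pi\mathbf S$. Compactness and continuity of $\Delta$ prove both convergence claims.

*Necessity.* If (6) fails, then $n\theta^{2m}$ is bounded along a subsequence for some $m\ge1$. Along it, $n\theta^{2(m+1)}\to0$. By Theorem 1(a), it suffices to find $(P,\Pi),(Q,\Pi')\in\mathcal N$ with $m(P,Q)\ge m+1$ and $\delta(\Pi,\Pi')>0$.

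Let $L_k$ be the orthonormal Legendre polynomials on $[-\sqrt3,\sqrt3]$. For a multi-index $\alpha$, let $L_\alpha$ be their product in $\zeta_{d+1},\dots,\zeta_q$. Choose distinct positive multiples $N_\alpha$ of $m+1$. Relative to the uniform law on the cube $[-\sqrt3,\sqrt3]^q$, give $\boldsymbol\zeta$ the density
$$1+\eta\sum_{1\le|\alpha|\le m}L_{N_\alpha}(\zeta_1)L_\alpha,$$
with $\eta>0$ small enough that it exceeds $1/2$. Then $\boldsymbol\zeta$ has mean zero and identity covariance, and $\boldsymbol\zeta_*=(\zeta_1,\dots,\zeta_d)$ is uniform.

Write a polynomial of degree at most $m$ as $\pi=\sum_\alpha\pi_\alpha(\boldsymbol\zeta_*)L_\alpha$. Then
$$E(\pi\mid\boldsymbol\zeta_*)=\pi_0+\eta\sum_{\alpha\ne0}\pi_\alpha L_{N_\alpha}(\zeta_1).$$
The nonzero summands have distinct degrees in $\zeta_1$, so this map is injective. Call its finite-dimensional range $\mathcal F$. The pairing $(F,\pi)\mapsto E\{F(\boldsymbol\zeta_*)\pi(\boldsymbol\zeta)\}$ between $\mathcal F$ and these polynomials is nondegenerate.

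Put $\zeta_1^\varepsilon=\zeta_1\cos\varepsilon+\zeta_{d+1}\sin\varepsilon$ and $\boldsymbol\zeta_*^\varepsilon=(\zeta_1^\varepsilon,\zeta_2,\dots,\zeta_d)$. For small $\varepsilon$, the pairing remains nondegenerate with $\boldsymbol\zeta_*^\varepsilon$ in place of $\boldsymbol\zeta_*$. Hence there are $F_\varepsilon\in\mathcal F$, tending to zero with $\varepsilon$, such that
$$E[\{\zeta_1^\varepsilon+F_\varepsilon(\boldsymbol\zeta_*^\varepsilon)-\zeta_1\}\pi(\boldsymbol\zeta)]=0\qquad(\deg\pi\le m).\tag{12}$$

Fix distinct response values $y^{(0)},\dots,y^{(d)}$ and a small $\delta_0>0$ depending only on $d$. Under $P$, set
$$\Pr(y=y^{(l)}\mid\boldsymbol\zeta)=(d+1)^{-1}+\delta_0\zeta_l\qquad(1\le l\le d),$$
and put the remaining mass on $y^{(0)}$. Under $Q$, replace $\zeta_1$ in these probabilities by $\zeta_1^\varepsilon+F_\varepsilon(\boldsymbol\zeta_*^\varepsilon)$. By (12), the conditional moments given $y$ agree through degree $m$. Thus $m(P,Q)\ge m+1$.

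Finally, let $\mathbf h=\mathbf O\boldsymbol\zeta$, where the orthogonal matrix $\mathbf O$ has first column $q^{-1/2}(1,\dots,1)^T$, and take $\mathbf D=\operatorname{diag}(q,\dots,1)$. For small $\varepsilon$, both laws satisfy (C3) with constants independent of $m$. Under both, $E\{\mathbf h1(y=y^{(1)})\}=\delta_0\mathbf O\mathbf e_1$ has no zero coordinate. Proposition 1 gives $\mathcal E=\mathbb R^q$.

The gradients of the conditional probabilities span the respective $d$-dimensional index spaces. As $\boldsymbol\zeta$ has a positive density on the cube, every dimension reduction space contains these gradients. This proves (C4). The projection $\Pi'$ differs from $\Pi$ but tends to it as $\varepsilon\to0$. There are finitely many sign matrices, so $\delta(\Pi,\Pi')>0$ for small $\varepsilon>0$. ∎

### S6 Proof of Theorem 3

*Upper bound.* Linearity and conditional independence give $E\{\mathbf hg(y)\}=\Pi E\{\mathbf hg(y)\}$. By (C5), the column space of $\mathbf D^{-1/2}\mathbf M$ is exactly the range of $\Pi$.

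Let $\varepsilon$ be the larger operator norm error of $\widehat{\mathbf A}_0,\widehat{\mathbf A}_1$. Proposition 2 gives $E\varepsilon\le Cn^{-1/2}\max(1,\theta^{-2r})$. When $\varepsilon$ is below a small constant, $\|\widehat{\mathbf K}^T\widehat{\mathbf K}-\mathbf K^T\mathbf K\|\le2\varepsilon$. For $\mathbf N=\widehat{\mathbf K}\mathbf K^+$, it follows that
$$\mathbf N^T\mathbf N=\mathbf I+O(\varepsilon),\qquad\mathbf N^T\widehat{\mathbf K}(\mathbf I-\mathbf K^+\mathbf K)=O(\varepsilon).$$
Thus $\widehat{\mathbf K}=\mathbf O\mathbf K+O(\varepsilon)$ for some orthogonal $\mathbf O$.

The matrix diagonalized in the second step of the algorithm is then $\mathbf O\mathbf D\mathbf O^T+O(\varepsilon)$. The gaps in (C3) give $\widehat{\mathbf D}=\mathbf D+O(\varepsilon)$ and $\widehat{\mathbf O}=\mathbf O\mathbf S+O(\varepsilon)$ for a sign matrix $\mathbf S$. Hence
$$\widehat{\mathbf D}^{-1/2}\widehat{\mathbf M}=\mathbf S\mathbf D^{-1/2}\mathbf M+O(\varepsilon).$$
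The singular value bound in (C5) yields $\delta(\widetilde\Pi,\Pi)\le C\varepsilon$. Since the loss is bounded, it is always at most $C\min(1,\varepsilon)$.

*Lower bound.* Partition $\{1,\dots,q\}$ into $d$ chains starting at $1,\dots,d$. Give each length at most $r$, and let one have length $r$ and end at $q$. This is possible because $d+r-1\le q\le dr$. Let $w_a$ be the position of $a$ in its chain, and let $\mathbf A$ be the adjacency matrix of the chains. For $t\ge0$, put
$$\mathbf J_t=\operatorname{diag}(1,\dots,q)+\mathbf A/8+t\mathbf e_q\mathbf e_q^T.$$
By Gershgorin's theorem, its eigenvalues are at least $3/4$ and separated by at least $1/2$.

Let $\boldsymbol\zeta$ have density proportional to $(1-|\boldsymbol\zeta|^2/c_0^2)_+^5$, with $c_0$ chosen to give identity covariance. Take $y^{(0)},\dots,y^{(d)}$ in distinct slices. Define $P_t$ by
$$\mathbf z=\mathbf J_t^{1/2}\boldsymbol\zeta,\qquad\Pr(y=y^{(l)}\mid\mathbf z)=(d+1)^{-1}+\delta_0\mathbf c_l^T\mathbf J_t^{-1}\mathbf z.$$
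Here $\mathbf c_l=\mathbf e_l$ for $1\le l\le d$ and $\mathbf c_0=-\sum_{l\le d}\mathbf e_l$. Choose $\delta_0$ so small that all probabilities exceed $1/(2d+2)$.

Spherical symmetry of $\boldsymbol\zeta$ gives linearity. Also $E\{\mathbf z1(y=y^{(l)})\}=\delta_0\mathbf c_l$. With $V=\operatorname{span}(\mathbf e_1,\dots,\mathbf e_d)$, the chain structure gives
$$V+\mathbf J_tV+\dots+\mathbf J_t^{r-1}V=\mathbb R^q.\tag{13}$$
Rotate $\mathbf z$ to the eigenbasis of $\mathbf J_t$, absorbing the rotation in $\boldsymbol\Gamma$. For $t$ in a fixed compact interval, the resulting pair belongs to $\mathcal L_r$ for suitable $K,\kappa$. Call its projection $\Pi_t$.

The entry $(\Pi_t)_{11}$ is the squared length of the projection of the leading unit eigenvector of $\mathbf J_t$ onto $\mathbf J_t^{-1/2}V$. It is smooth in $t$, and it is positive by (13). As $t\to\infty$, this eigenvector tends to $\pm\mathbf e_q$. Meanwhile $\mathbf J_t^{-1/2}$ tends to a matrix that maps $\mathbf e_q^\perp\supseteq V$ bijectively onto $\mathbf e_q^\perp$. Hence $(\Pi_t)_{11}\to0$, and its derivative is bounded away from zero on some compact interval $[t_0,t_1]$. Diagonal entries are unaffected by signs, so on this interval
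$$\delta(\Pi_t,\Pi_{t'})\ge c|t-t'|.\tag{14}$$

We check Lemma 5 in the unrotated coordinates. The score satisfies $|s_t|\le C(1-|\boldsymbol\zeta|^2/c_0^2)^{-1}$, so $\|s_t\|_4\le C$. Under a spherical law, the mean of a product of $k$ linear forms is zero for odd $k$. For even $k$, it is a constant depending on $k$ times the sum, over pairings, of products of covariances. The relevant covariances are
$$\operatorname{cov}(z_a,z_b)=(\mathbf J_t)_{ab},\qquad\operatorname{cov}(z_a,\mathbf c_l^T\mathbf J_t^{-1}\mathbf z)=c_{la}.$$
The first vanishes if $w_b<w_a-1$, and the second vanishes if $w_a>1$. Thus the weights are admissible.

A list with $w(\mathbf a)<2r$ contains $q$ at most once. No pairing in $E_t\{1(y=y^{(l)})\prod_kz_{a_k}\}$ then involves $(\mathbf J_t)_{qq}$, so this moment is constant in $t$. Differentiating shows that $s_t$ has order $2r$.

Suppose $\theta\le\theta_0$ for a small constant $\theta_0$. Take $\varepsilon=c_1\min(1,n^{-1/2}\theta^{-2r})$ with $c_1$ small. Lemma 5 gives $\mathrm{TV}(\mathbb M_{P_{t_0}},\mathbb M_{P_{t_0+\varepsilon}})\le1/2$ for large $n$. The two-point inequality and (14) bound the minimax risk below by a constant multiple of $\varepsilon$.

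If $\theta>\theta_0$, fix the loadings and take $\varepsilon=c_1n^{-1/2}$. Even with all $\mathbf z_i$ revealed, the total variation distance is at most $C\sqrt n\,\varepsilon\le1/2$. The same argument gives the required bound. ∎
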